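\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ms}{\mathrm{ms}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\SC}{SC}

\title{Fully Dynamic Approximate Effective Resistances\\ in Hypergraphs of Bounded Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral sparsifier of an $n$-vertex hypergraph of bounded rank can be maintained in polylogarithmic time, but solving an optimization problem on it still takes $\Omega(n)$ time. On graphs, Schur complements overcome this barrier. They do not apply directly to hypergraphs, whose energy is not a quadratic form.

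For constant rank $r$, constant $\eps>0$ and polynomially bounded weights, we give a fully dynamic algorithm that answers $(1\pm\eps)$-approximate hypergraph effective resistance queries against an oblivious adversary, with expected amortized update and query time $O(n^{1-c})$. The constant $c>0$ depends on neither $r$ nor $\eps$. If the operations are known in advance, the time drops to $n^{o(1)}$. We also compress such a hypergraph onto any $k$ terminals: a data structure of size $k\cdot\poly(\log n)$ approximates, with high probability, the minimum energy of any fixed assignment of terminal potentials. The key step uses the localization of electrical flows to show that the nonlinear problem can be solved by evaluating very few hyperedges.
\end{abstract}

\section{Introduction}

Fast algorithms for large graphs rely on two kinds of compression. Edge sparsification reduces the number of edges to roughly the number $n$ of vertices. Vertex sparsification then eliminates all but a few terminals, and it is the usual route to dynamic algorithms with time sublinear in $n$. For electrical problems, vertices are eliminated by taking Schur complements \cite{DGGP19,CGHPS20,GLP21}.

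For hypergraphs, only the first kind of compression is well understood. The \emph{energy} of a vector $y\in\R^V$ in a weighted hypergraph $H=(V,E,w)$ is
\[
Q_H(y)=\sum_{e\in E}w_e\max_{u,v\in e}(y_u-y_v)^2 .
\]
Given terminals $K\subseteq V$ and potentials $x\in\R^K$, the \emph{terminal energy} is
\[
Q_{H,K}(x)=\min\{Q_H(y): y|_K=x\}.
\]
This is a basic objective in semi-supervised learning on hypergraphs \cite{HSJR13}. Its two-terminal case defines the \emph{effective resistance} $R_H(u,v)=1/Q_{H,\{u,v\}}(1,0)$; see \cite{FSY21}.

Goranci and Momeni \cite{GM25}, and independently Khanna, Li and Putterman \cite{KLP25}, showed how to maintain a near-linear number of hyperedges that preserve $Q_H$ under insertions and deletions. The purpose of such a sparsifier is to avoid solving hypergraph optimization problems from scratch. However, it retains every vertex, so running a solver on it costs $\Omega(n)$ per query. \emph{Can hypergraph energies be optimized dynamically in sublinear time?}

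In this work, we answer this question for effective resistances in hypergraphs of bounded rank. Throughout, $r\ge2$ bounds the size of the hyperedges, $0<\eps\le1$, weights lie in $[1,\poly(n)]$, there are at most $\poly(n)$ hyperedges and operations, and arithmetic on reals has unit cost. We assume
\begin{equation}\label{eq:range}
\tau:=r\eps^{-2}\log(2r/\eps)\;\le\; c\,\frac{\log n}{\log\log n},
\end{equation}
where $c>0$ is a sufficiently small absolute constant. For large $n$, this covers all constant $r$ and $\eps$.

\begin{theorem}\label{th:main}
Assume \eqref{eq:range}. There is a fully dynamic algorithm that, starting from an empty $n$-vertex hypergraph $H$, supports insertions and deletions of hyperedges of size at most $r$, and queries for $R_H(u,v)$ with arbitrary $u,v$. Against an oblivious adversary, all answers are within a factor $1\pm\eps$ with high probability. Over any sequence of at least $n$ operations, the expected amortized time per operation is $O(n^{1-c})$.
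\end{theorem}

The same method gives a substitute for the Schur complement. For constant $r$ and $\eps$, its size is nearly linear in the number of terminals.

\begin{theorem}\label{th:sketch}
Assume \eqref{eq:range}. Given an $m$-hyperedge hypergraph $H$ of rank $r$ and a set $K$ of $k$ terminals, one can compute in time $\Ot(m)+k(\log n)^{O(\tau)}$ a data structure of size
\[
k\,(\log n)^{O(\tau)} .
\]
For each fixed $x\in\R^K$, it returns a $(1\pm\eps)$-approximation of $Q_{H,K}(x)$ with high probability, in time $k(\log n)^{O(\tau)}$ and without access to $H$.
\end{theorem}

When the sequence of operations is known in advance, the time per operation becomes subpolynomial for constant $r$ and $\eps$.

\begin{theorem}\label{th:offline}
Assume \eqref{eq:range}. Given offline a sequence of hyperedge insertions, deletions and queries $Q_{H,K}(x)$ on an initially empty hypergraph of rank $r$, one can answer all queries within a factor $1\pm\eps$, with high probability, in amortized time
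\[
\exp\Big(O\big(\sqrt{\tau\log n\log\log n}\big)\Big)
\]
per operation. A query with $k$ terminals counts as $k$ operations.
\end{theorem}

Two approaches were previously available. One runs a static solver \cite{ACDOT23,Yos26} on a dynamic sparsifier and spends $n^{1+o(1)}$ time per query. The other replaces each hyperedge by a star and uses a graph data structure, losing a factor $O(r)$ in accuracy. To our knowledge, no $(1\pm\eps)$-approximation with sublinear update and query time was known, even for rank $3$ and even offline.

Our results have several limitations. The constant $c$ is small, and the subpolynomial bound is proved only offline. The overhead is exponential in $\tau$. The object in Theorem~\ref{th:sketch} is a data structure rather than a hypergraph, and its guarantee holds for each $x$ separately.

\subsection{Technical Overview}

Let $G$ be the graph obtained by replacing each hyperedge with a star, and let $\Pi$ be its transfer matrix, the orthogonal projection onto the space of weighted potential differences. The energies of $H$ and $G$ agree within a factor $O(r)$. After smoothing, we can therefore minimize the hypergraph energy with $T=O(\tau)$ steps of the form
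\[
g\leftarrow \Pi\, D(g),
\]
where $D$ is a nonlinear map acting on each hyperedge separately. We arrange that the optimal value can be read from a few coordinates of the last iterate. The difficulty is that $\Pi$ is dense, so even one coordinate depends on the entire previous iterate.

Schild, Rao and Srivastava \cite{SRS18} proved that the entrywise absolute value of $\Pi$ has operator norm $O(\log^2n)$ in every graph. We deduce that $\Pi$ can be replaced by a random matrix with polylogarithmically many nonzero entries \emph{in every row}, with small mean-square error on each fixed vector. We call such a matrix a simulator, and we construct one in nearly linear time. If every step uses an independent simulator, a coordinate of the last iterate depends on only $(\log n)^{O(T)}$ earlier values. Storing these dependencies gives Theorem~\ref{th:sketch}.

For Theorem~\ref{th:offline}, we eliminate vertices recursively along the time axis. This requires simulating the harmonic extension from an approximate Schur complement back to the original graph. If the two graphs are glued at the terminals, that extension is approximately twice a block of the transfer matrix of their union. Hence the same construction applies.

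In the online setting, harmonic extensions can be estimated by random walks. Using them directly in the iteration would raise their polynomial variance to the power $T$, so the exponent would depend on $r$ and $\eps$. Instead, we keep a static simulator and represent each recent update by a rank-one correction, which is an electrical flow. Each correction reads the same few coordinates for all rows, so its cost does not multiply across iterations. To maintain these flows with arbitrary weights, we use a coupled random-walk estimator whose variance depends only on the number of distinct edges that the walks encounter.

\subsection{Related Work}

Spectral sparsification of hypergraphs was introduced in \cite{SY19}. Near-optimal sizes are obtained in \cite{JLS23,Lee23,LZ26}, and dynamic algorithms in \cite{GM25,KLP25,FGM25}, following \cite{ADKKP16}. Vertex sparsifiers that preserve small hypergraph cuts are studied, for example, in \cite{ESW26}. For graphs, effective resistances can be maintained in sublinear time \cite{DGGP19,CGHPS20}, and faster in the partially dynamic \cite{GKPZZ26,Inc26} and offline \cite{LPYZ20} settings. We do not improve these bounds for $r=2$.

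Several of our ingredients have precedents. Iterating a local nonlinearity against the projection of a linear reference medium is standard in computational homogenization \cite{MS98}. Evaluating a few-round algorithm through its dependency tree is the idea of \cite{PR07}. Localization is combined with $\ell_1$ sketches in \cite{LS18,GHRSS24}. Estimating harmonic extensions by random walks, and maintaining sketches of the resulting flows, follows \cite{DGGP19,GLP21}.

\section{Preliminaries}

The notation $\Ot(\cdot)$ hides powers of $\log n$ with absolute exponents. By \eqref{eq:range}, it also hides $\poly(r/\eps)$. ``With high probability'' (w.h.p.) means with probability $1-n^{-C}$ for any desired constant $C$. We analyze subroutines that succeed w.h.p.\ as if each failed call were replaced by a correct one. Expected errors refer to this repaired execution, which agrees with the actual execution w.h.p. Unmarked norms are Euclidean norms or operator norms.

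\paragraph{Transfer Matrices.}
Graphs are weighted and may have parallel edges, and $G\cup F$ keeps all edges of both graphs. After orienting the edges of $G$, let $(B_Gy)_{uv}=\sqrt{w_{uv}}(y_u-y_v)$ and $L_G=B_G^TB_G$. The \emph{transfer matrix} $\Pi_G=B_GL_G^+B_G^T$ is the orthogonal projection onto the image of $B_G$. We write $|A|$ for the entrywise absolute value of a matrix, $\|x\|_A^2=x^TAx$, and $A\approx_\theta A'$ for $(1-\theta)A'\preceq A\preceq(1+\theta)A'$.

\begin{fact}[{\cite[Theorem 1.5]{SRS18}}]\label{f:loc}
Every weighted $n$-vertex graph satisfies $\big\||\Pi_G|\big\|=O(\log^2n)$.
\end{fact}

Parallel edges do not affect this bound: splitting edges replaces $|\Pi|$ by $J|\Pi|J^T$ for a nonnegative isometry $J$.

\paragraph{The Star Graph.}
As in \cite{GM25}, the \emph{star graph} $G$ of $H$ joins one vertex of each hyperedge $e$ to its other vertices by edges of weight $w_e$, oriented away from this center. For a vector $g$ indexed by edges, $g_e$ denotes the block belonging to $e$. Define the norm $\nu(z)=\max\{0,z_1,z_2,\dots\}-\min\{0,z_1,z_2,\dots\}$ on blocks. Then
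\begin{equation}\label{eq:star}
Q_H(y)=\sum_{e\in E}\nu\big((B_Gy)_e\big)^2,\qquad \|z\|^2/r\le\nu(z)^2\le2\|z\|^2 .
\end{equation}
In particular, $\sqrt{Q_{H,K}}$ is a seminorm.

\paragraph{Schur Complements.}
The \emph{harmonic extension} $\mathcal Ex$ of $x\in\R^K$ minimizes $\|B_Gy\|$ subject to $y|_K=x$; it is zero on components without terminals. The \emph{Schur complement} is the Laplacian $\SC(G,K)=\mathcal E^TL_G\mathcal E$. Taking Schur complements is transitive and monotone in $\preceq$. If $F$ is a graph on $K$, then $\SC(G\cup F,K)=\SC(G,K)+L_F$.

\begin{fact}[\cite{KS16,DKPRS17}]\label{f:static}
Let $G$ have $m$ edges. In time $\Ot(m)$, one can construct w.h.p.\ a symmetric operator $Z\approx_{1/\poly(n)}L_G^+$ that can be applied in time $\Ot(m)$. In time $\Ot(m\theta^{-2})$, one can compute w.h.p.\ a graph $S$ on $K$ with $\Ot(|K|\theta^{-2})$ edges and $L_S\approx_\theta\SC(G,K)$.
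\end{fact}

\paragraph{Dynamic Sparsifiers.}
We use the following results against an oblivious adversary. The exponents of the polynomials in them are absolute.

\begin{fact}[\cite{DGGP19}, with \cite{ADKKP16}]\label{f:dsc}
Let $G$ have $m$ edges and polynomially bounded weights, let $\beta m\ge\log n$, and let $|K|=O(\beta m)$. Under $O(\beta m)$ edge insertions, edge deletions and additions to $K$, one can maintain w.h.p.\ a set $K'\supseteq K$ of size $O(\beta m)$ and a graph $S$ with $\Ot(\beta m\theta^{-2})$ edges such that $L_S\approx_\theta\SC(G,K')$. The expected total time is $m\cdot\poly(\beta^{-1},\theta^{-1},\log n)$.
\end{fact}

\begin{fact}[\cite{GM25}]\label{f:gm}
Under $\poly(n)$ updates to an initially empty $H$, one can maintain a hypergraph $\tilde H$ with polynomially bounded weights such that, with probability $1-o(1)$, its energy is within a factor $1\pm\eps$ of $Q_H$ on all vectors. Its expected size is $n\cdot\poly(r,\eps^{-1},\log n)$, and the expected amortized update time is $\poly(r,\eps^{-1},\log n)$.
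\end{fact}

\paragraph{Simulators.}
For a random matrix $A$, let $\|A\|_\ms=\sup_{\|z\|=1}(\E\|Az\|^2)^{1/2}$, where $z$ is deterministic. This is a norm, and it equals the operator norm on deterministic matrices. It does not increase when passing to a submatrix. By conditioning, $\|AA'\|_\ms\le\|A\|_\ms\|A'\|_\ms$ whenever $A$ and $A'$ are independent.

\begin{definition}
An \emph{$(\eta,s)$-simulator} of a matrix $A$ is a random matrix $\hat A$ with $\|\hat A-A\|_\ms\le\eta$ and at most $s$ nonzero entries in each row.
\end{definition}

\paragraph{Sampling from a Linear Sketch.}
The next lemma is a form of precision sampling \cite{AKO11,JST11}. Appendix~\ref{app} proves the version that we need.

\begin{lemma}\label{l:sample}
Let $p\in\{1,2\}$, $N\le\poly(n)$ and $1/\poly(n)\le\theta\le1/2$. There are a random matrix $\Sigma$ with $N$ columns and a decoder with the following property. For each fixed $y$ with $\|y\|_p\le1$, the decoder maps $\Sigma y$ to a vector $\hat y$ such that, for every $z$,
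\[
\E\langle\hat y-y,z\rangle^2\le\theta^2\sum_j|y_j|^{2-p}z_j^2 .
\]
For $p=2$, the sum is read as $\|z\|^2$. The number of rows of $\Sigma$, the time to generate a column, the decoding time and the support size of $\hat y$ are all $\poly(\theta^{-1},\log n)$.
\end{lemma}

\section{The Algorithm}

We first reduce terminal energies in a hypergraph to simulating the transfer matrix of a graph. Section~\ref{s:static} then constructs static simulators, and Section~\ref{s:dynamic} handles updates. Set
\[
\delta=\eps/10,\qquad\kappa=4r/\delta^2,\qquad T=\lceil4\kappa\ln\kappa\rceil=O(\tau),\qquad\eta=\kappa^{-3}/2 .
\]
We replace $\nu^2$ by the smoothed function
\[
\phi(z)=\min_{z'}\Big\{\nu(z')^2+\frac2\delta\|z-z'\|^2\Big\}+\frac\delta r\|z\|^2 .
\]
The minimum is a Moreau envelope. Hence $\phi$ is $(2\delta/r)$-strongly convex and its gradient is $(8/\delta)$-Lipschitz. It is also homogeneous of degree two. The minimizer $z'$ clips $z$ to an interval containing $0$, so $\nabla\phi(z)$ can be computed in $\poly(r)$ time by minimizing a piecewise quadratic function of the two endpoints. From \eqref{eq:star} and the inequality
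\begin{equation}\label{eq:cs}
(\alpha+\alpha')^2\le(1+\delta)(\alpha^2+\alpha'^2/\delta),
\end{equation}
we get $\nu^2/(1+\delta)\le\phi\le(1+\delta)\nu^2$.

Let $G$ be the star graph of $H$, let $S$ be a graph on $K$, and let $a=B_Sx$. For a vector $g$ indexed by the edges of $G\cup S$, define
\[
D(g)_e=g_e-\frac\delta8\nabla\phi(g_e)\quad(e\in E),\qquad D(g)_S=a .
\]

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1:} \textsc{Terminal-Energy}$(a,\hat\Pi_1,\dots,\hat\Pi_T)$
\begin{enumerate}
\item Set $g^0\gets0$.
\item For $t=1,\dots,T$, set $g^t\gets\hat\Pi_tD(g^{t-1})$, computing only the coordinates needed for Step 3.
\item Return $\frac4\delta\langle a,\;a-g^T_S\rangle$.
\end{enumerate}}}
\end{center}

\begin{lemma}\label{l:reduce}
Suppose that $\frac12\SC(G,K)\preceq L_S\preceq2\SC(G,K)$, and that $\hat\Pi_1,\dots,\hat\Pi_T$ are independent with $\|\hat\Pi_t-\Pi_{G\cup S}\|_\ms\le\eta$. Then Algorithm 1 returns $(1\pm\eps/3)\,Q_{H,K}(x)$ with probability at least $15/16$.

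Suppose further that each $\hat\Pi_t$ has a set of at most $d$ columns outside which every row has at most $s\ge1$ nonzero entries. Then the algorithm uses at most $(|E(S)|+d)(2rs)^T$ rows in total, and the choice of these rows does not depend on $x$.
\end{lemma}

\begin{proof}
Write $Q=Q_{H,K}(x)$ and $\Pi=\Pi_{G\cup S}$. By \eqref{eq:star}, every $x'\in\R^K$ satisfies
\begin{equation}\label{eq:crude}
\|B_Sx'\|^2/(2r)\le Q_{H,K}(x')\le4\|B_Sx'\|^2 .
\end{equation}
If $a=0$, then both $Q$ and the output are zero. Otherwise we may assume $\|a\|=1$ by homogeneity.

\underline{The relaxed problem:} let $g^*$ minimize
\[
\Psi(g)=\sum_{e\in E}\phi(g_e)+\frac4\delta\|g_S-a\|^2
\]
over the image of $B_{G\cup S}$. An optimal extension of $x$ shows that $\Psi(g^*)\le(1+\delta)Q$. Conversely, for every $y$, the triangle inequality and \eqref{eq:crude} give $\sqrt Q\le\sqrt{Q_H(y)}+2\|B_S(y|_K)-a\|$. By \eqref{eq:cs}, it follows that $Q\le(1+\delta)^2\Psi(g^*)$.

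Optimality gives $\langle\nabla\Psi(g^*),g^*\rangle=0$. By Euler's identity, this says that $\sum_e\phi(g^*_e)=\frac4\delta\langle g^*_S,a-g^*_S\rangle$. Therefore
\begin{equation}\label{eq:read}
\Psi(g^*)=\frac4\delta\langle a,\;a-g^*_S\rangle .
\end{equation}

\underline{Convergence:} we have $D(g)=g-\frac\delta8\nabla\Psi(g)$. Thus $D$ is $(1-1/\kappa)$-Lipschitz and $g^*=\Pi D(g^*)$. On each hyperedge block, $D$ is nonexpansive and fixes zero. Since $\Psi(g^*)\le5$,
\[
\|g^*\|^2\le\|D(g^*)\|^2\le\sum_e\|g_e^*\|^2+1\le5r/\delta+1\le\kappa .
\]
Let $\Delta_t=(\E\|g^t-g^*\|^2)^{1/2}$. We have
\[
g^t-g^*=\Pi\big(D(g^{t-1})-D(g^*)\big)+(\hat\Pi_t-\Pi)D(g^{t-1}),
\]
and $\hat\Pi_t$ is independent of $g^{t-1}$. Hence
\[
\Delta_t\le(1-1/\kappa)\Delta_{t-1}+\eta(\sqrt\kappa+\Delta_{t-1})\le\Big(1-\frac1{2\kappa}\Big)\Delta_{t-1}+\eta\sqrt\kappa .
\]
As $\Delta_0\le\sqrt\kappa$ and $\kappa\ge800$, we obtain $\Delta_T\le2\kappa^{-3/2}\le1/(8\kappa)$. By Markov's inequality, $\|g^T-g^*\|\le1/(2\kappa)$ with probability at least $15/16$. In that event, the output differs from \eqref{eq:read} by at most $2/(\delta\kappa)=\delta/(2r)\le\delta Q$. The total relative error is at most $3\delta\le\eps/3$.

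\underline{Rows used:} let $I_t$ be the set of coordinates of $g^t$ that are needed, so $I_T=E(S)$. It suffices to take for $I_{t-1}$ all blocks that meet the supports of the rows of $\hat\Pi_t$ indexed by $I_t$. Then $|I_{t-1}|\le r(s|I_t|+d)$, and so $|I_{t-1}|+d\le2rs(|I_t|+d)$. Summing over $t$ gives the bound. We find these sets in decreasing order of $t$ and evaluate them in increasing order.
\end{proof}

\subsection{Static Simulators}\label{s:static}

\begin{lemma}\label{l:static}
Given a graph with $m$ edges and $1/\poly(n)\le\theta\le1/2$, one can compute a $(\theta,s)$-simulator of its transfer matrix in time $O(ms)$, where $s=\poly(\theta^{-1},\log n)$.
\end{lemma}

\begin{proof}
Let $B$ be the weighted incidence matrix, and let $\Pi=BZB^T$ with $Z$ from Fact~\ref{f:static}. This symmetric matrix is within $\theta/(2m)$ of the transfer matrix and can be applied in time $\Ot(m)$. It suffices to simulate $\Pi$ with error $\theta/2$. By Fact~\ref{f:loc}, we can fix $\Lambda=O(\log^2n)$ with $\big\||\Pi|\big\|\le\Lambda/4$.

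\underline{Sampling weights:} we first compute a positive vector $h$ such that, entrywise,
\begin{equation}\label{eq:perron}
|\Pi|\,h\le\Lambda h .
\end{equation}
For a nonnegative vector $h'$, the entries of $|\Pi|h'$ are the $\ell_1$-norms of the rows of $\Pi\operatorname{diag}(h')$. Multiplying this matrix by $O(\log n)$ independent Cauchy vectors estimates all these norms within a factor $1\pm1/3$, w.h.p.\ \cite{Ind06}. Starting from $h^0=\mathbf 1$, we can therefore compute vectors with
\[
|\Pi|h^{i}/\Lambda\;\le\; h^{i+1}\;\le\;2|\Pi|h^{i}/\Lambda .
\]
They satisfy $\|h^i\|\le2^{-i}\sqrt m$, so $h^J\le\mathbf 1$ for $J=\lceil\log_2m\rceil+1$. Set $h=\sum_{i=0}^{J-1}h^i$. Then $|\Pi|h\le\Lambda\sum_{i=1}^Jh^i\le\Lambda h$.

\underline{Sampling the rows:} for each row $i$, define $y^{i}_j=\Pi_{ij}h_j/(\Lambda h_i)$. By \eqref{eq:perron}, $\|y^i\|_1\le1$. Take $\Sigma$ from Lemma~\ref{l:sample}, with $p=1$ and accuracy $\theta'=\theta/(2\Lambda)$. Up to scaling, the sketches $\Sigma y^i$ are the rows of $\Pi\operatorname{diag}(h)\Sigma^T$. We obtain all of them by applying $\Pi$ once per row of $\Sigma$.

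Decode each sketch and set $\hat\Pi_{ij}=\Lambda h_i\hat y^i_j/h_j$. For every $z$,
\[
\E\|(\hat\Pi-\Pi)z\|^2\le\theta'^2\sum_{i,j}\Lambda^2h_i^2\,|y^i_j|\,\frac{z_j^2}{h_j^2}
=\theta'^2\Lambda\sum_j\frac{z_j^2}{h_j}\sum_i|\Pi_{ij}|h_i\le\theta'^2\Lambda^2\|z\|^2 .
\]
The last step uses \eqref{eq:perron} and the symmetry of $\Pi$. No independence between rows is needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sketch}]
Use Fact~\ref{f:static} to compute a graph $S$ with $\Ot(k)$ edges and $L_S\approx_{1/2}\SC(G,K)$. Use Lemma~\ref{l:static} to compute $T$ independent $(\eta,\Ot(1))$-simulators of $\Pi_{G\cup S}$. Store $S$, the rows identified by Lemma~\ref{l:reduce} with $d=0$, and the partition of their indices into blocks. This takes space $k(\log n)^{O(\tau)}$. Given $x$, compute $a=B_Sx$ and run Algorithm 1. The median of $O(\log n)$ independent copies is accurate w.h.p.
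\end{proof}

\subsection{Dynamic Simulators}\label{s:dynamic}

By Lemma~\ref{l:reduce}, it remains to solve a problem about ordinary graphs. We treat the offline setting first. We then show how to maintain electrical flows, and use them to obtain the online algorithm.

\subsubsection{The Offline Algorithm}

The following lemma separates a fixed graph $G$ from an arbitrary graph $F$ attached to its terminals. Let $G/K$ denote the graph in which all of $K$ is identified to one vertex. Loops give zero rows in its incidence matrix.

\begin{lemma}\label{l:glue}
Let $S$ be a graph on $K$ with $L_S\approx_\theta\SC(G,K)$, where $\theta\le1/2$. Let $U$ be twice the block of $\Pi_{G\cup S}$ with rows $E(G)$ and columns $E(S)$. Then $\|U\|\le1$, and every graph $F$ on $K$ satisfies
\[
\Big\|\,\Pi_{G\cup F}-(\Pi_{G/K}\oplus0)-(U\oplus I)\,\Pi_{S\cup F}\,(U\oplus I)^T\Big\|=O(\theta).
\]
\end{lemma}

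\begin{proof}
The matrix $U$ is a block of the orthogonal matrix $2\Pi_{G\cup S}-I$, so $\|U\|\le1$. Write $C=\SC(G,K)$. A demand supported on $K$ induces a potential that is harmonic outside $K$, and hence $U=2B_G\mathcal E(C+L_S)^+B_S^T$. Consequently,
\[
UB_Sx-B_G\mathcal Ex=B_G\mathcal Ex',\qquad\text{where }x'=(C+L_S)^+(L_S-C)x .
\]
We have $\|x'\|_C^2\le x'^T(C+L_S)x'=x'^T(L_S-C)x\le\theta\|x'\|_C\|x\|_C$. Thus
\begin{equation}\label{eq:ext}
\|UB_Sx-B_G\mathcal Ex\|\le\theta\|x\|_C .
\end{equation}

Define $Ax=(B_G\mathcal Ex,B_Fx)$ and $A'x=(UB_Sx,B_Fx)$, and let $W=A^TA=C+L_F$. The image of $B_{G\cup F}$ is the orthogonal sum of the image of $A$ and the space $\{(B_Gy,0):y|_K=0\}$. Therefore
\[
\Pi_{G\cup F}=(\Pi_{G/K}\oplus0)+AW^+A^T .
\]
The last term in the statement equals $A'(L_S+L_F)^+A'^T$. Put $N=(W^+)^{1/2}$. Then $\|AN\|\le1$, and \eqref{eq:ext} gives $\|(A'-A)N\|\le\theta$. So $A'W^+A'^T$ is within $O(\theta)$ of $AW^+A^T$. Finally, $(L_S+L_F)^+\approx_{2\theta}W^+$, which adds another error of $O(\theta)$.
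\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:offline}]
Place the operations, in order, at the leaves of a tree of depth $\lambda=\lceil\sqrt{\log n/(\tau\log\log n)}\rceil$ and arity $b=n^{O(1/\lambda)}$. Each node $I$ is a time interval. Let $K_I$ be the set of vertices named by its operations. Let $\theta$ be a sufficiently small constant multiple of $\eta/\lambda$.

\underline{Preprocessing:} call a hyperedge \emph{stable} in $I$ if it is present before $I$ begins and is not deleted during $I$. For a node $I$ with parent $I'$, let $F_I$ be the star graph of the hyperedges that are stable in $I$ but not in $I'$. These hyperedges are updated during $I'$, so $F_I$ is a graph on $K_{I'}$.

Let $S_I$ be empty at the root. Going down the tree, set $G_I=S_{I'}\cup F_I$ and use Fact~\ref{f:static} to compute a graph $S_I$ with $L_{S_I}\approx_\theta\SC(G_I,K_I)$. Let $U_I$ be the corresponding matrix of Lemma~\ref{l:glue}. With Lemma~\ref{l:static}, compute $T$ independent $(\theta,s)$-simulators of each of $\Pi_{G_I/K_I}$, $U_I$ and $U_I^T$, where $s=\Ot(1)$. This is possible because the last two matrices are twice blocks of a transfer matrix.

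The work at $I$ is nearly linear in the total size of the operations in $I'$. Over the whole tree, this is $\Ot(b\lambda)$ per operation.

\underline{Queries:} number the non-root nodes on the path to a query leaf by $1,\dots,\lambda$. The current star graph is $G=F_1\cup\dots\cup F_\lambda$, and the query terminals are $K=K_\lambda$. Let $S$ be a copy of $S_\lambda$. By transitivity and monotonicity, $L_S\approx_{O(\lambda\theta)}\SC(G,K)$. Define
\[
J_i=G_i\cup F_{i+1}\cup\dots\cup F_\lambda\cup S\quad(1\le i\le\lambda),\qquad J_{\lambda+1}=S_\lambda\cup S .
\]
Then $J_1=G\cup S$, and $J_{i+1}$ arises from $J_i$ by replacing $G_i$ with $S_i$. All other edges of $J_i$ lie inside $K_i$, so Lemma~\ref{l:glue} applies.

We simulate $\Pi_{J_{\lambda+1}}$ directly by Lemma~\ref{l:static}. Given a simulator of $\Pi_{J_{i+1}}$, we obtain one of $\Pi_{J_i}$ by substituting independent simulators for the four matrices in the expression of Lemma~\ref{l:glue}. The errors $\eta_i$ and row sparsities $s_i$ satisfy
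\[
\eta_i\le(1+\theta)^2\eta_{i+1}+O(\theta),\qquad s_i\le s+s^2s_{i+1} .
\]
Hence $\eta_1=O(\lambda\theta)\le\eta$. The products are never formed explicitly, as any one row can be expanded in time $(\log n)^{O(\lambda)}$.

This gives $T$ independent simulators of $\Pi_{G\cup S}$. By Lemma~\ref{l:reduce}, the query takes time $|K|(\log n)^{O(\lambda\tau)}$. Both $b$ and $(\log n)^{O(\lambda\tau)}$ are within the claimed bound. Taking medians over $O(\log n)$ independent runs makes all answers accurate w.h.p.
\end{proof}

\subsubsection{Maintaining Electrical Flows}

We need to estimate the differences of a harmonic function across edges. Estimating the two endpoint values separately gives too much variance on heavy edges. We therefore discard a walk from one endpoint if it meets the other endpoint before reaching a terminal.

Random walks choose edges in proportion to their weights. The \emph{volume} of a walk is the sum of $\deg(z)$ over the distinct vertices $z$ that it visits before reaching $K$, where $\deg(z)$ is the number of edges incident to $z$.

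\begin{lemma}\label{l:walk}
Let $G$ be connected and $K\neq\emptyset$. Suppose that a walk from any vertex has expected volume at most $\ell$. For each edge $e=uv$, run independent walks from $u$ and from $v$. Let $p$ be the first vertex of $K\cup\{v\}$ on the former, and let $p'$ be the first vertex of $K$ on the latter. For $x\in\R^K$, set
\[
(Yx)_e=\begin{cases}\sqrt{w_e}\,(x_p-x_{p'})&\text{if }p\ne v,\\0&\text{if }p=v.\end{cases}
\]
Then $\E\,Yx=B_G\mathcal Ex$ and $\E\|Yx\|^2\le(4\ell+1)\|B_G\mathcal Ex\|^2$.
\end{lemma}

\begin{proof}
Let $y=\mathcal Ex$. Optional stopping gives $\E y_p=y_u$ and $\E x_{p'}=y_v$. By independence, $\E(Yx)_e=\sqrt{w_e}\,\E(y_p-y_v)=(B_Gy)_e$.

Let $\omega_u$ be the distribution of the first terminal reached from $u$, and let $V_u$ be the variance of $x$ under $\omega_u$. Let $R(u,K)$ be the effective resistance from $u$ to the set $K$, and let $\gamma_u=1/R(u,K)$. For a terminal, $V_u=0$ and $\gamma_u=\infty$.

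\underline{A single edge:} we claim that, for $z\in K\setminus\{v\}$,
\begin{equation}\label{eq:exit}
w_e\Pr[p=z]\le\min\{w_e,\gamma_u\}\,\omega_u(z).
\end{equation}
The bound with $w_e$ is immediate, so assume $u\notin K$. For a set $A\not\ni u$, split the walk at its last visit to $u$ before reaching $A$. This shows that the walk enters $A$ at $z$ with probability
\[
d_u\,R(u,A)\cdot\Pr[\text{the first visit to $A\cup\{u\}$ after time $0$ is at $z$}],
\]
where $d_u$ is the weighted degree. When $A$ grows from $K$ to $K\cup\{v\}$, the last factor does not increase, and $R(u,K\cup\{v\})\le1/w_e$. This proves \eqref{eq:exit}. It follows that
\[
\E(Yx)_e^2\le\min\{w_e,\gamma_u\}\big(V_u+V_v+(y_u-y_v)^2\big).
\]
Since $R(v,K)\le1/w_e+R(u,K)$, we also have $\min\{w_e,\gamma_u\}\le2\gamma_v$. Therefore
\begin{equation}\label{eq:sum}
\E\|Yx\|^2\le\|B_Gy\|^2+2\sum_{u\notin K}\deg(u)\gamma_uV_u .
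\end{equation}

\underline{Summing the variances:} let $\mathcal G$ be the inverse of the principal submatrix of $L_G$ on $V\setminus K$, and let $\Gamma(z)=\sum_{zz'\in E(G)}w_{zz'}(y_z-y_{z'})^2$. Along the stopped walk, $y$ is a martingale. Its variance is the sum of its expected squared increments, so $V_u=\sum_{z\notin K}\mathcal G(u,z)\Gamma(z)$. By symmetry of $\mathcal G$,
\[
\gamma_u\,\mathcal G(u,z)=\frac{\mathcal G(z,u)}{\mathcal G(u,u)}=\Pr[\text{a walk from $z$ visits $u$ before $K$}].
\]
Hence $\sum_{u\notin K}\deg(u)\gamma_uV_u\le\ell\sum_z\Gamma(z)\le2\ell\|B_Gy\|^2$. Substituting into \eqref{eq:sum} completes the proof.
\end{proof}

For $u\ne v$, write $R=R_G(u,v)$ and define the \emph{normalized electrical flow}
\[
f=B_GL_G^+(\mathbf 1_u-\mathbf 1_v)/\sqrt R .
\]
It is a unit vector. The next lemma gives access to an approximation of $f$ without writing it down.

\begin{lemma}\label{l:flow}
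Let $G$ be a dynamic graph that stays connected and has $\Ot(n)$ edges with polynomially bounded weights. Let $n^{-1/2}\le\beta,\theta\le1/2$. Let $\Sigma$ be a fixed matrix with $\poly(\theta^{-1},\log n)$ rows and one column per edge, given when the edge appears.

Against an oblivious adversary, there is a data structure that supports edge updates and requests $(u,v)$. A request returns
\begin{enumerate}
\item an estimate $\tilde R=(1\pm\theta)R$;
\item an implicit vector $\tilde f$, independent of $\Sigma$, with $\E\|\tilde f-f\|\le\theta$;
\item the product $\Sigma\tilde f$.
\end{enumerate}
Over at least $n$ operations, each takes expected amortized time $\poly(\beta^{-1},\theta^{-1},\log n)$, and a request takes additional time $\beta n\cdot\poly(\theta^{-1},\log n)$. Any entry of $\tilde f$ can be computed later in time $\poly(\beta^{-1},\theta^{-1},\log n)$.
\end{lemma}

\begin{proof}
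We prove the error bounds up to constant factors, which suffices after rescaling $\theta$. We rebuild the data structure every $\beta n$ operations.

\underline{Initialization:} sample each edge with probability $\beta$, and let $K$ consist of the sampled endpoints. Initialize Fact~\ref{f:dsc} with this set. Let $\ell$ be a large constant multiple of $\beta^{-1}\log n$.

Vertices of total degree more than $\ell/2$ touch more than $\ell/4$ edges. Thus a fixed trajectory has volume more than $\ell/2$ with probability at most $(1-\beta)^{\ell/4}$ over the choice of $K$. By Markov's inequality and a union bound over starting vertices, $K$ satisfies the hypothesis of Lemma~\ref{l:walk} w.h.p. Moreover, w.h.p.\ all the walks that we generate have volume at most $\ell$.

For each edge, generate $\lceil(4\ell+1)/\theta^2\rceil$ independent pairs of walks, stopped at $K$. The vertices $p,p'$ depend only on the order of first visits, so we store only this order. The distribution of the next new vertex is obtained by solving a linear system on the vertices already visited. Each walk therefore costs $\poly(\ell)$ time. Let $\bar Y$ be the average of the resulting matrices $Y$, and compute $\Sigma\bar Y$.

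\underline{Updates:} before an update or a request on $u,v$, add both vertices to $K$, here and in the data structure of Fact~\ref{f:dsc}. Pass edge updates to that data structure as well. Every modified edge now lies inside $K$. Hence the stored walks, stopped at the current $K$, are distributed as walks in the current graph, and their volumes only decrease. The row of $\bar Y$ for an edge inside $K$ is its exact incidence row, which we insert or delete directly.

For each vertex, we keep a list of the stored walks that contain it. When it becomes a terminal, some of the vertices $p,p'$ move to earlier positions, and we update $\Sigma\bar Y$ accordingly. Each pair of walks is handled $O(\ell)$ times between rebuilds. The total work between rebuilds is thus $n\cdot\poly(\beta^{-1},\theta^{-1},\log n)$, which gives the amortized bound.

\underline{Requests:} solve $L_Sx'=\mathbf 1_u-\mathbf 1_v$ to inverse polynomial accuracy in the graph $S$ of Fact~\ref{f:dsc}. Set
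\[
\tilde R=x'_u-x'_v,\qquad x=x'|_K/\sqrt{\tilde R},\qquad\tilde f=\bar Yx .
\]
Since $L_S\approx_\theta\SC(G,K')$, we have $\tilde R=(1\pm O(\theta))R$, and $x'$ is within $O(\theta\sqrt R)$ of the true potential in the norm of $\SC(G,K')$. Restricting to $K$ and using the norm of $\SC(G,K)$ cannot increase this distance. The true potential is harmonic outside $K$, so $\|B_G\mathcal Ex-f\|=O(\theta)$.

Given $K$, the vector $x$ is independent of the stored walks. Lemma~\ref{l:walk} therefore gives $\E\|\bar Yx-B_G\mathcal Ex\|^2=O(\theta^2)$. We return $\Sigma\tilde f=(\Sigma\bar Y)x$, where $\Sigma\bar Y$ has only $\Ot(\beta n)$ columns. To evaluate entries of $\tilde f$ later, we retain $x$, the walks, and the times at which vertices entered $K$.
\end{proof}

\subsubsection{The Fully Dynamic Algorithm}

Let $G$ be connected, and let $G+e$ have one more edge $e=uv$ of weight $w$. With $R$ and $f$ computed in $G$, we have
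\begin{equation}\label{eq:rankone}
\Pi_{G+e}=(\Pi_G\oplus1)-\chi\chi^T,\qquad\chi=\frac{(\sqrt{wR}\,f,\;-1)}{\sqrt{1+wR}} .
\end{equation}
Indeed, the image of $\Pi_G\oplus1$ has dimension $n$. It contains the unit vector $\chi$ and the $(n-1)$-dimensional image of $B_{G+e}$. These two are orthogonal, because $\langle\sqrt{wR}\,f,B_Gy\rangle=\sqrt w(y_u-y_v)$.

Reading \eqref{eq:rankone} backwards handles a deletion, with $R$ and $f$ computed \emph{after} the edge is removed. Changing $R$ by a factor $1\pm\theta$ changes $\chi$ by $O(\theta)$, whatever the value of $wR$. Thus errors are not amplified even when the deleted edge is almost a bridge.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We describe one copy of the algorithm, which answers each query correctly with probability at least $3/4$. We run $O(\log n)$ independent copies and return the median.

\underline{Reduction to a sparse connected instance:} maintain the sparsifier of Fact~\ref{f:gm} with accuracy $\eps/8$. Let $M=\Ot(n)$ be $100$ times the bound on its expected size. We pass at most $M$ of its hyperedges to the rest of the algorithm, holding any others in a waiting list until there is room. At any fixed query, this list is empty with probability at least $0.99$. Each input update causes $\Ot(1)$ expected amortized updates, and these are independent of the randomness used below.

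We also add a permanent path through all vertices, with edge weights $n^{-4}$. An optimal potential for $1/R_H(u,v)$ can be taken in $[0,1]^V$, so the path increases this value by at most $n^{-3}$. Pairs connected in the input have $1/R_H(u,v)\ge1/n$. Their resistances therefore change by a factor $1\pm O(n^{-2})$, and disconnected pairs are recognized by having resistance at least $n^3$. From now on, $H$ denotes the resulting hypergraph and $G$ its star graph.

\underline{Updates:} let $q$ be an integer parameter, and let $\theta$ be a sufficiently small constant multiple of $\eta/q$. Draw independent matrices $\Sigma_1,\dots,\Sigma_T$ from Lemma~\ref{l:sample}, with $p=2$ and accuracy $\theta$. Run Lemma~\ref{l:flow} with these matrices stacked.

Every $q$ edge updates, let $G_0$ be the current graph and compute independent $(\eta/2,\Ot(1))$-simulators $A_1,\dots,A_T$ of $\Pi_{G_0}$. For each subsequent update of an edge $e_i$, request the flow between its endpoints in the graph without $e_i$. Set $\sigma_i=1$ for an insertion and $\sigma_i=-1$ for a deletion.

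\underline{Queries:} given $u\ne v$, request their flow and obtain $\tilde R$. Let $S$ be a single edge $uv$ of weight $1/R_G(u,v)$, so that $L_S=\SC(G,\{u,v\})$. We regard $S$ as one more insertion, for this query only. Its weight need not be known, since $wR=1$ in \eqref{eq:rankone}. After padding with zeros,
\begin{equation}\label{eq:telescoping}
\Pi_{G\cup S}=\Pi_{G_0}+\sum_i\sigma_i\big(\mathbf 1_{e_i}\mathbf 1_{e_i}^T-\chi_i\chi_i^T\big),
\end{equation}
where the sum has at most $q+1$ terms.

By Markov's inequality, with probability at least $0.99$ the requested flows satisfy
\[
\sum_i\|\tilde f_i-f_i\|\le100(q+1)\theta\le1 .
\]
Fix such an outcome. It is independent of all $A_t$ and $\Sigma_t$, and it implies $\|\tilde f_i\|\le2$. Decode $\Sigma_t\tilde f_i/2$ and double the result to obtain a sparse vector $\hat f_{i,t}$.

Let $\tilde\chi_i$ and $\hat\chi_{i,t}$ be given by \eqref{eq:rankone}, with $f$ replaced by $\tilde f_i$ and $\hat f_{i,t}$ respectively. We use the estimated resistance for updated edges, and $wR=1$ for $S$. Define
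\[
\hat\Pi_t=A_t+\sum_i\sigma_i\big(\mathbf 1_{e_i}\mathbf 1_{e_i}^T-\tilde\chi_i\hat\chi_{i,t}^T\big),
\]
restricted to the edges of $G\cup S$. These $T$ matrices are independent. Lemma~\ref{l:sample} gives
\[
\|\tilde\chi_i\hat\chi_{i,t}^T-\chi_i\chi_i^T\|_\ms\le\|\tilde\chi_i(\hat\chi_{i,t}-\tilde\chi_i)^T\|_\ms+O(\|\tilde\chi_i-\chi_i\|)=O\big(\theta+\|\tilde f_i-f_i\|\big).
\]
By \eqref{eq:telescoping} and the triangle inequality, $\|\hat\Pi_t-\Pi_{G\cup S}\|_\ms\le\eta/2+O(q\theta)\le\eta$.

Run Algorithm 1 with $a=1$, which corresponds to $x=(\sqrt{R_G(u,v)},0)$. By Lemma~\ref{l:reduce}, its output $X$ equals $(1\pm\eps/3)R_G(u,v)/R_H(u,v)$ with probability at least $15/16$. We return $\tilde R/X$. Including the errors of the sparsifier and the path, this is within a factor $1\pm\eps$ of the resistance in the input. The failure probabilities add up to less than $1/4$.

\underline{Running time:} the sum in $\hat\Pi_t$ is supported on $d=\poly(q,\log n)$ columns, and outside them every row has $\Ot(1)$ nonzero entries. By Lemma~\ref{l:reduce}, a query uses $\poly(q)(\log n)^{O(\tau)}$ rows. By Lemma~\ref{l:flow}, each row can be listed in time $\poly(q/\beta,\log n)$.

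Hence there is an absolute constant $C\ge1$ for which the expected amortized time per operation is at most
\[
\Ot\big(n/q+\beta n\,q^{C}\big)+(q/\beta)^{C}(\log n)^{O(\tau)} .
\]
The first term pays for the static simulators and the second for the flow requests. The last pays for maintaining the data structure of Lemma~\ref{l:flow} and for running Algorithm 1. Choose $q=\lfloor n^{1/(2C(C+2))}\rfloor$ and $\beta=q^{-C-1}$. The bound becomes
\[
\Ot(n/q)+\sqrt n\,(\log n)^{O(\tau)} .
\]
Under \eqref{eq:range}, the second term is $n^{1/2+O(c)}$. For a sufficiently small absolute constant $c$, the total is $O(n^{1-c})$.
\end{proof}

\appendix

\section{Sampling from a Linear Sketch}\label{app}

We use CountSketch with fast decoding \cite{CCF02,LNNT16}. For an integer $b$, it provides a random linear sketch of a vector $u\in\R^N$ from which one recovers, w.h.p., a sparse vector $\tilde u$ with
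\[
\|\tilde u-u\|_\infty\le\|u_{-b}\|/\sqrt b .
\]
Here $u_{-b}$ is $u$ without its $b$ largest entries in absolute value. The number of rows, the time to generate a column and the decoding time are $\poly(b,\log n)$.

\begin{proof}[Proof of Lemma~\ref{l:sample}]
Draw independent $\zeta_j\in(0,1)$ with density $p\zeta^{p-1}$, and let $u_j=y_j/\zeta_j$. The sketch of $y$ is the CountSketch of $u$.

\underline{Recovering $u$:} we have $\Pr[|u_j|>t]\le|y_j|^p/t^p$. Thus at most one entry of $u$ exceeds $1$ in absolute value in expectation. Also,
\[
\sum_j\E\min\{u_j^2,1\}\le\sum_j\Big(N^{-2}+\int_{1/N}^12t\,\frac{|y_j|^p}{t^p}\,dt\Big)=O(\log n).
\]
By Chernoff bounds, w.h.p.\ only $O(\log n)$ entries exceed $1$ in absolute value, and the others have total squared norm $O(\log n)$. Taking $b=O(\theta^{-2}\log n)$ therefore gives $\|\tilde u-u\|_\infty\le\theta$.

\underline{The estimator:} let $\psi(t)=c_0\operatorname{sign}(t)\max\{0,1-\big||t|-2\big|\}$, where the constant $c_0$ makes $\int_1^3\psi(t)t^{-2}dt=1$. Define
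\[
Z_j=\frac{\psi(u_j)}{p\,\zeta_j^{p-1}},\qquad\tilde Z_j=\frac{\psi(\tilde u_j)}{p\,\zeta_j^{p-1}},\qquad W_j=\frac{\mathbf 1[\,1/2\le|u_j|\le4\,]}{\zeta_j^{p-1}} .
\]
The decoder can compute the sparse vector $\tilde Z$. Since $|y_j|\le1$, a change of variables gives
\[
\E Z_j=\int_0^1\psi(y_j/\zeta)\,d\zeta=y_j .
\]
The function $\psi$ is Lipschitz and is supported on $1\le|t|\le3$, and $\theta\le1/2$. Hence $|Z_j|=O(W_j)$ and $|\tilde Z_j-Z_j|=O(\theta W_j)$.

The variable $W_j$ is nonzero only if $|y_j|/4\le\zeta_j\le2|y_j|$. So $\E W_j=O(|y_j|)$ and $\E W_j^2=O(|y_j|^{2-p})$. Fix $z$ and put $\rho=\sum_j|y_j|^{2-p}z_j^2$. By independence of the $\zeta_j$, we have $\E\langle Z-y,z\rangle^2=O(\rho)$ and
\[
\E\langle\tilde Z-Z,z\rangle^2\le O(\theta^2)\,\E\Big(\sum_jW_j|z_j|\Big)^2\le O(\theta^2)\Big(\rho+\Big(\sum_j|y_jz_j|\Big)^2\Big)=O(\theta^2\rho).
\]
The last step is the Cauchy--Schwarz inequality together with $\|y\|_p\le1$.

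Let $\hat y$ be the average of $\lceil\theta^{-2}\rceil$ independent copies of $\tilde Z$. Averaging reduces the first error, which is centered, to $O(\theta^2\rho)$, and it does not increase the second. Rescaling $\theta$ by a constant proves the lemma.
\end{proof}

\end{document}
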